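\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the double-min duality: a minimax theorem for separately concave functions which are polynomial or coercive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Triality theory appeals to the ``double-min'' identity $\inf_x\sup_\sigma\Xi=\inf_\sigma\sup_x\Xi$ for functions $\Xi(x,\sigma)$ which are concave in each variable. We prove that every separately concave polynomial on $\R^n\times\R^m$ satisfies this identity, provided neither side is $-\infty$. No compactness and no relation between $m$ and $n$ are assumed. More precisely, for polynomials the identity holds if and only if both sides are $-\infty$ or the sets $\{\nabla_\sigma\Xi=0\}$ and $\{\nabla_x\Xi=0\}$ have the same mod~2 Betti numbers with compact supports. For coercive, possibly nonsmooth, functions the last condition becomes $m=n$. For real analytic functions the identity holds if neither side is $-\infty$ and the finite inner suprema are attained; an example shows that attainment cannot be omitted. A local version, for functions which are strictly concave in each variable, answers a question of Z\u{a}linescu.

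\section{Introduction}

In canonical duality theory a function $\Xi(x,\sigma)$ which is concave in $x\in\R^n$ and concave in $\sigma\in\R^m$ is called a ``super-Lagrangian''. The proof of the triality theorem in \cite{GRP} asserts that for $n=m$ such a function satisfies, locally, the identity
\begin{equation}
\inf_x\,\sup_\sigma\,\Xi(x,\sigma)=\inf_\sigma\,\sup_x\,\Xi(x,\sigma). \label{dm}
\end{equation}
Global statements of this kind form the ``bi-duality theory'' of \cite[Sect.~2.6]{G00} and \cite[Sect.~2.4]{G16}, to which counterexamples were given in \cite{SVZ}. Z\u{a}linescu \cite{Z} reviewed the arguments based on super-Lagrangians. In their place he gave a rigorous comparison of Hessians, which is local and uses that $\Xi$ is quadratic in $x$. This leaves open what is true of (\ref{dm}) itself.

The identity is different from that of von Neumann. The variable which is minimized on one side is maximized on the other, and neither inequality is automatic, as $\Xi=-x^2$ and $\Xi=-\sigma^2$ show.

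Our purpose is to find exact conditions for (\ref{dm}) on $\R^n\times\R^m$, without assuming any particular form for the coupling of $x$ and $\sigma$. The main result is Theorem \ref{t-pol}: \emph{for a separately concave polynomial, (\ref{dm}) can fail only when one of its sides is $-\infty$.} The theorem also gives a necessary and sufficient condition, in which $n$ and $m$ are replaced by the Betti numbers of two algebraic sets. For coercive functions the right condition is $m=n$ (Theorem \ref{t-coe}). The statement on polynomials extends to real analytic functions whose finite inner suprema are attained (Theorem \ref{t-an}), but not to all real analytic functions (Example \ref{ex-an}).

\section{Preliminaries}

Let $m,n\geq1$, and let $X\subset\R^n$ and $Y\subset\R^m$ be nonempty closed convex sets. A \emph{super-Lagrangian} on $X\times Y$ is a continuous function $\Xi:X\times Y\to\R$ which is concave in each variable. On $\R^n\times\R^m$ continuity follows from separate concavity \cite[Th.~10.7]{R}. The primal and dual functions are
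\[
f(x):=\sup_{\sigma\in Y}\Xi(x,\sigma)\quad(x\in X),\qquad D(\sigma):=\sup_{x\in X}\Xi(x,\sigma)\quad(\sigma\in Y).
\]
They are lower semicontinuous with values in $\R\cup\{\infty\}$, and (\ref{dm}) reads $\inf f=\inf D$. Set
\[
C_f:=\{(x,\sigma)\mid\Xi(x,\sigma)=f(x)\},\qquad C_D:=\{(x,\sigma)\mid\Xi(x,\sigma)=D(\sigma)\}.
\]
These sets are closed, possibly empty. If $\Xi$ is differentiable on $\R^n\times\R^m$, they are the zero sets of $\nabla_\sigma\Xi$ and $\nabla_x\Xi$, respectively. We write $[\varphi\geq t]$ for the set of points of the domain of $\varphi$ at which $\varphi\geq t$, and similarly for other conditions.

Let $\varphi:Y\to\R$ be concave and continuous. All nonempty sets $[\varphi\geq t]$ have the same recession cone $R_\varphi$ \cite[Th.~8.7]{R}. If $R_\varphi$ is a linear subspace, then $\varphi$ is invariant under translation by $R_\varphi$ and the sets $[\varphi\geq t]\cap R_\varphi^\perp$ are compact. In this case $\varphi$ attains its supremum.

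For a locally closed subset $Z$ of a Euclidean space, $H_c^j(Z)$ denotes its Alexander--Spanier (equivalently, sheaf) cohomology with compact supports and coefficients in $\Z_2$. We call $Z$ \emph{negligible} if $H_c^j(Z)=0$ for all $j$. The empty set and the closed half-lines are negligible, while $\R^d$ has cohomology $\Z_2$, in degree $d$ only. We use the following known facts.

\begin{itemize}
\item[(H1)] For $A$ closed in $Z$ there is an exact sequence, compatible with restriction to closed subsets,
\[
\cdots\to H_c^j(Z\setminus A)\to H_c^j(Z)\to H_c^j(A)\to H_c^{j+1}(Z\setminus A)\to\cdots.
\]
In particular, if $Z$ and $A$ are negligible, so is $Z\setminus A$.

\item[(H2)] If all fibers of a continuous map $Z\to\R^k$ are negligible, then $Z$ is negligible. The map need not be proper. This follows from the Leray spectral sequence with compact supports; see \cite[Sects.~2.5, 2.6]{KS}, also for (H1).

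\item[(H3)] (Vietoris--Begle) A proper continuous surjection with convex fibers induces isomorphisms of the groups $H_c^j$ \cite[Ch.~6]{Sp}.

\item[(H4)] (Alexander duality) For closed $A\subset\R^n$ one has $H_c^j(A)\cong\widetilde H_{n-j-1}(\R^n\setminus A)$ \cite[Ch.~6]{Sp}. Here $\widetilde H$ is reduced singular homology mod 2, whose only nonzero group of negative degree is $\widetilde H_{-1}(\emptyset)=\Z_2$.

\item[(H5)] If $Z$ is semialgebraic of dimension $d$, then the spaces $H_c^j(Z)$ are finite dimensional and vanish for $j>d$, and the Zariski closure of $Z$ has dimension $d$ \cite{BCR}.

\item[(H6)] (Borel--Haefliger) Let $Z\neq\emptyset$ be the zero set of finitely many real analytic functions on an open subset of a Euclidean space, and let $d:=\dim Z$. If $U$ is open in $Z$ and $\dim U=d$, then the natural map $H_c^d(U)\to H_c^d(Z)$ is not zero. This expresses the existence of the mod~2 fundamental class of $Z$ \cite{BH}. In particular, $H_c^d(Z)\neq0$.
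\end{itemize}

\section{An auxiliary result}

The following fact allows us to work without compactness.

\begin{proposition}\label{p-fib}
Let $\varphi:Y\to\R$ be concave and continuous, and let $M$ be the (possibly empty) set of its maximizers. Then $[\varphi\geq t]\setminus M$ is negligible for every $t\in\R$.
\end{proposition}

Proof. We may assume that $K:=[\varphi\geq t]\neq\emptyset$. Then $M\subset K$, and $M$ is empty or has the recession cone $R:=R_\varphi$.

Assume first that $R$ is not a subspace, and take $v\in R$ with $-v\notin R$. A line parallel to $v$ meets $K$ in the empty set or in a closed half-line, and the same is true for $M$. Applying (H2) to the projection onto $v^\perp$, we see that $K$ and $M$ are negligible. Hence so is $K\setminus M$.

Assume now that $R$ is a subspace. Then $K=K_0+R$ and $M=M_0+R$, where $M_0\subset K_0$ are nonempty compact convex subsets of $R^\perp$. The restrictions $H_c^j(K_0)\to H_c^j(M_0)$ are isomorphisms, and so $K_0\setminus M_0$ is negligible by (H1). It remains to apply (H2) to the projection of $K\setminus M$ onto $R$. \hfill$\square$

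\begin{theorem}\label{t-gen}
Let $\Xi$ be any super-Lagrangian on $X\times Y$, let $-\infty<s<t\leq\infty$, and set $W:=[s\leq\Xi<t]$. Then restriction gives isomorphisms
\[
H_c^j(W\cap C_f)\cong H_c^j(W)\cong H_c^j(W\cap C_D)\quad\forall j.
\]
\end{theorem}

Proof. For $r\in\R$ the set $N_r:=[\Xi\geq r]\setminus C_f$ is locally closed. By Proposition \ref{p-fib}, the fibers of its projection to $\R^n$ are negligible, whence $N_r$ is negligible by (H2). Set $N_\infty:=\emptyset$. Since $N_t$ is closed in $N_s$, the set $W\setminus C_f=N_s\setminus N_t$ is negligible, too. Now (H1) gives the first isomorphism. The second follows by exchanging $x$ and $\sigma$. \hfill$\square$

\section{The coercive case}

We say that $\Xi$ is \emph{coercive in $\sigma$} if all the sets $[\Xi(x,\cdot)\geq t]$ are bounded. Coercivity in $x$ is defined similarly, and $\Xi$ is \emph{coercive} if it has both properties. This is automatic when $X$ and $Y$ are compact.

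\begin{proposition}\label{p-prop}
Let the super-Lagrangian $\Xi$ be coercive in $\sigma$, and let $t\in\R$. Then $[f\geq t]$ is closed, and for all $j$
\[
H_c^j([\Xi\geq t])\cong H_c^j([f\geq t]),\qquad H_c^j(C_f)\cong H_c^j(X).
\]
\end{proposition}

Proof. We claim that the projection $[\Xi\geq t]\to\R^n$ is proper. Otherwise there are $(x_k,\sigma_k)\in[\Xi\geq t]$ with $x_k\to x\in X$ and $\|\sigma_k\|\to\infty$. Fix $\sigma_0\in Y$. We may assume that $v_k:=(\sigma_k-\sigma_0)/\|\sigma_k-\sigma_0\|\to v$. For $\lambda>0$ and large $k$, concavity gives
\[
\Xi(x_k,\sigma_0+\lambda v_k)\geq\min\{t,\Xi(x_k,\sigma_0)\}.
\]
In the limit, a superlevel set of $\Xi(x,\cdot)$ contains the half-line $\sigma_0+\R_+v$, a contradiction.

The supremum defining $f(x)$ is attained, and so the image of the projection is $[f\geq t]$. This set is therefore closed, and (H3) gives the first isomorphism. Because $f\geq\Xi(\cdot,\sigma_0)$ is bounded from below on compact sets, the claim also shows that the surjection $C_f\to X$ is proper. Hence (H3) applies again. \hfill$\square$

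\bigskip

If $\Xi$ is coercive, Proposition \ref{p-prop} applies to both variables, and (H4) yields
\begin{equation}
\widetilde H_j(\R^n\setminus[f\geq t])\cong\widetilde H_{j+m-n}(\R^m\setminus[D\geq t])\quad\forall j\in\Z,\ t\in\R. \label{alex}
\end{equation}

\begin{theorem}\label{t-coe}
Let $\Xi$ be a coercive super-Lagrangian on $\R^n\times\R^m$.

\emph{(i)} If $m=n$, then $\inf f=\inf D$. Moreover, for every $t\in\R$ the sets $[f<t]$ and $[D<t]$ have the same mod~2 homology, and so the same number of connected components.

\emph{(ii)} If $n>m$, then $\inf f=-\infty$; if $m>n$, then $\inf D=-\infty$.

Hence (\ref{dm}) holds if and only if $m=n$ or both its sides are $-\infty$.
\end{theorem}

Proof. The sets in (\ref{alex}) are now $[f<t]$ and $[D<t]$, which gives the second assertion of (i). Take $j=-1$. For $m=n$ we obtain that $[f<t]$ is empty exactly when $[D<t]$ is. For $n>m$ the right-hand side of (\ref{alex}) vanishes, and so $[f<t]\neq\emptyset$ for every $t$. The case $m>n$ is symmetric. \hfill$\square$

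\bigskip

On bounded sets we obtain a statement in which $m=n$ is part of the conclusion.

\begin{corollary}\label{c-kap}
Let $\Xi$ be a super-Lagrangian on $X\times Y$ with $X$ and $Y$ compact. If all minimizers of $f$ lie in $\operatorname{int}X$ and all minimizers of $D$ lie in $\operatorname{int}Y$, then $m=n$ and $\min f=\min D$.
\end{corollary}

Proof. For $t>\min f$ close to $\min f$, the set $[f\geq t]$ contains the boundary of $X$ but not the whole of $X$. So $\R^n\setminus[f\geq t]$ has more components than $\R^n\setminus X$. Since $\R^m\setminus[D\geq t]\neq\emptyset$, (\ref{alex}) with $j=0$ gives $m\geq n$. By symmetry $m=n$. Using (\ref{alex}) again, $\R^n\setminus[D\geq t]$ has more components than $\R^n\setminus Y$. Thus $[D\geq t]\neq Y$, that is $\min D<t$. It follows that $\min D\leq\min f$, and the converse inequality is symmetric. \hfill$\square$

\bigskip

The local version does not require the extrema to be strict or isolated.

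\begin{proposition}\label{p-loc}
Let $X$, $Y$ be closed balls of positive radii with centers $\overline x$, $\overline\sigma$, and let the super-Lagrangian $\Xi$ be strictly concave in each variable. Assume that $(\overline x,\overline\sigma)\in C_f\cap C_D$. Then $\overline x$ is a local maximizer of $f$ if and only if $\overline\sigma$ is a local maximizer of $D$. If $m=n$, the same holds for local minimizers.
\end{proposition}

Proof. Let $\xi(\sigma)$ and $\eta(x)$ be the unique maximizers of $\Xi(\cdot,\sigma)$ and $\Xi(x,\cdot)$. The maps $\xi$ and $\eta$ are continuous, $f\leq D\circ\eta$ and $D\leq f\circ\xi$. These inequalities give the assertion on maximizers. For $t:=\Xi(\overline x,\overline\sigma)$ we have
\begin{equation}
\Xi(x,\overline\sigma)\geq t\ \Rightarrow\ x=\overline x,\qquad\Xi(\overline x,\sigma)\geq t\ \Rightarrow\ \sigma=\overline\sigma. \label{uni}
\end{equation}

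Let $m=n$, and assume that $D\geq t$ on the closure of an open ball $B\subset Y$ centered at $\overline\sigma$. For $\sigma\in\partial B$ we have $\Xi(\xi(\sigma),\cdot)\geq t$ on the segment from $\sigma$ to $\eta(\xi(\sigma))$. If this segment contained $\overline\sigma$, then (\ref{uni}) would give first $\xi(\sigma)=\overline x$ and then $\sigma=\overline\sigma$, which is impossible. Hence the Brouwer degree $\deg(\eta\circ\xi,B,\overline\sigma)$ equals $1$.

Extend $\eta$ continuously to $\R^n$. The product formula \cite[Th.~5.1]{De} gives
\[
1=\sum\nolimits_U\deg(\xi,B,U)\deg(\eta,U,\overline\sigma),
\]
where $U$ runs over the bounded components of $\R^n\setminus\xi(\partial B)$. So there is an open set $U\subset\xi(B)$ containing a point $x'$ with $\eta(x')=\overline\sigma$. On $U$ we have $f\geq t$. In particular $\Xi(x',\overline\sigma)=f(x')\geq t$, whence $x'=\overline x$. Thus $\overline x$ is a local minimizer of $f$. The converse is symmetric. \hfill$\square$

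\section{The polynomial case}

In this section $X=\R^n$, $Y=\R^m$, and coercivity is not assumed. For a closed semialgebraic set $Z$ consider the polynomial
\[
p(Z):=\sum\nolimits_j\dim H_c^j(Z)\,u^j,
\]
whose coefficients are the mod~2 Betti numbers of $Z$ with compact supports. We order polynomials by their values for large $u$; this is a total order.

\begin{proposition}\label{p-bor}
If $Z$ is a real algebraic set and $A\subsetneq Z$ is closed and semialgebraic, then $p(A)<p(Z)$.
\end{proposition}

Proof. Set $U:=Z\setminus A$ and $d:=\dim U$, and let $Z'\subset Z$ be the Zariski closure of $U$. Then $\dim Z'=d$ and $U$ is open in $Z'$. By (H6), the composition $H_c^d(U)\to H_c^d(Z)\to H_c^d(Z')$ is not zero, and so its first map is not zero. Because $H_c^j(U)=0$ for $j>d$, (H1) shows that $H_c^j(Z)\to H_c^j(A)$ is bijective for $j>d$, and is surjective but not injective for $j=d$. Hence $p(Z)-p(A)$ has degree $d$ and a positive leading coefficient. \hfill$\square$

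\begin{theorem}\label{t-pol}
Let $\Xi$ be a polynomial on $\R^n\times\R^m$ which is concave in each variable.

\emph{(i)} If $p(C_f)=p(C_D)$, then $\inf f=\inf D$.

\emph{(ii)} If $p(C_f)>p(C_D)$, then $\inf f=-\infty$; if $p(C_D)>p(C_f)$, then $\inf D=-\infty$.

Hence (\ref{dm}) holds if and only if $p(C_f)=p(C_D)$ or both its sides are $-\infty$. In particular, (\ref{dm}) holds whenever neither side is $-\infty$.
\end{theorem}

Proof. Let $\varphi$ be a concave polynomial which is bounded from above, and let $v\in R_\varphi$. For every $\sigma$ the polynomial $\lambda\mapsto\varphi(\sigma+\lambda v)$ is bounded on $\R_+$, and so it is constant. Therefore $R_\varphi$ is a subspace and $\varphi$ attains its supremum.

Consequently, the supremum defining $f(x)$ is attained whenever it is finite, and so $\inf f=\inf_{C_f}\Xi$, where $\inf\emptyset:=\infty$. For $t\in\R$ set $C_f^t:=C_f\cap[\Xi\geq t]$. Then $\inf f\geq t$ if and only if $C_f^t=C_f$. Since $C_f$ is algebraic, Proposition \ref{p-bor} gives
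\begin{equation}
p(C_f^t)\leq p(C_f),\quad\text{with equality if and only if }\inf f\geq t. \label{key}
\end{equation}
The same is true for $D$ and $C_D^t:=C_D\cap[\Xi\geq t]$. On the other hand, Theorem \ref{t-gen} for $W=[t\leq\Xi<\infty]$ gives
\begin{equation}
p(C_f^t)=p(C_D^t)\quad\forall t\in\R. \label{same}
\end{equation}

(i) By (\ref{key}) and (\ref{same}), for every $t\in\R$ we have $\inf f\geq t$ if and only if $\inf D\geq t$.

(ii) If $p(C_f)>p(C_D)$, then $p(C_f^t)=p(C_D^t)\leq p(C_D)<p(C_f)$, whence $\inf f<t$, for every $t\in\R$. The other case is symmetric. \hfill$\square$

\bigskip

For a coercive polynomial, Proposition \ref{p-prop} gives $p(C_f)=u^n$ and $p(C_D)=u^m$. So the condition in Theorem \ref{t-pol} extends the condition $m=n$. In general it cannot be replaced by $m=n$, nor by $\dim C_f=\dim C_D$.

\begin{example}\label{ex-pol}\rm
Take $n=2$ and $m=1$.

(a) Let $\Xi(x,\sigma):=-(x_1\sigma-1)^2-x_2^2\sigma^2$. Then $f(0)=D(0)=-1$, while $f(x)=-x_2^2/\|x\|^2$ for $x\neq0$ and $D(\sigma)=0$ for $\sigma\neq0$. So (\ref{dm}) holds, with finite values, although $m\neq n$. Here $C_D$ is the disjoint union of a plane and a hyperbola, $C_f$ is the cubic surface $\|x\|^2\sigma=x_1$, and $p(C_D)=p(C_f)=u^2+2u$.

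(b) Let $\Xi(x,\sigma):=-(x_1\sigma+x_2)^2$. In the coordinates $(x_1,x_1\sigma+x_2,\sigma)$ the set $C_D$ is a plane and $C_f$ is the union of two planes meeting along a line. Both have dimension $2$, but $p(C_f)=3u^2>u^2=p(C_D)$. Accordingly, $f(0,x_2)=-x_2^2$ is unbounded from below, while $D=0$.
\end{example}

\begin{corollary}\label{c-inj}
Let $m=n$, and let $\Xi$ be a polynomial which is strictly concave in $x$ and concave in $\sigma$. If $f$ is real-valued and bounded from below, then $\inf D=\inf f$.
\end{corollary}

Proof. A strictly concave polynomial tends to $-\infty$ along every half-line. Hence $\Xi$ is coercive in $x$, and $p(C_D)=u^n$ by Proposition \ref{p-prop}. The algebraic set $C_f$ projects onto $\R^n$, whence $\dim C_f\geq n$ and $p(C_f)\geq u^n$ by (H6). Strict inequality is excluded by Theorem \ref{t-pol}(ii), and so Theorem \ref{t-pol}(i) applies. \hfill$\square$

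\bigskip

The function $\Xi(x,\sigma)=-e^{x^2-\sigma}$ shows that this corollary fails for real analytic functions. We turn to the attainment of the two infima.

\begin{proposition}\label{p-att}
Let $\Xi$ be as in Theorem \ref{t-pol}, and assume that $\inf f$ and $\inf D$ are finite. If one of them is attained, so is the other.
\end{proposition}

Proof. Let $t:=\min f=\inf D$ and $A:=[f\leq t]$. The nonempty closed set $A$ is the projection of the algebraic set $C_f\cap[\Xi=t]$. The nonempty fibers are convex and algebraic, hence affine subspaces, and so they have odd Euler characteristic.

Let $d:=\dim A$, and let $Z$ be an irreducible component of the Zariski closure of $A$ with $\dim(A\cap Z)=d$. For a polynomial map from a real algebraic set to an irreducible one, the Euler characteristic of the fibers is constant mod~2 outside a proper algebraic subset \cite[Prop.~2.3.2]{AK}. Applying this over $Z$, we get $\dim(Z\setminus A)<d$. By (H1) and (H5), the map $H_c^d(Z)\to H_c^d(A\cap Z)$ is injective and the map $H_c^d(A)\to H_c^d(A\cap Z)$ is surjective. So $H_c^d(A)\neq0$ by (H6), and $[f>t]$ has nonzero reduced homology by (H4).

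The open set $[\Xi>t]$ projects onto $[f>t]$ and onto $[D>t]$, with convex fibers. A partition of unity gives a continuous section of each projection, and linear homotopies in the fibers show that both projections are homotopy equivalences. Hence $[D>t]\neq\R^m$. \hfill$\square$

\section{The analytic case}

\begin{theorem}\label{t-an}
Let $\Xi$ be a real analytic super-Lagrangian on $\R^n\times\R^m$. If $\inf f>-\infty$, then $f(x)\geq\inf D$ for every $x$ such that the supremum defining $f(x)$ is attained. Consequently, if all finite inner suprema in (\ref{dm}) are attained and neither side is $-\infty$, then (\ref{dm}) holds.
\end{theorem}

Proof. Assume that $(x,\sigma)\in C_f$ and $f(x)<t\leq\inf D$ for some $t\in\R$. Set $s:=\inf f$ and $W:=[s\leq\Xi<t]$. Then $W\cap C_D=\emptyset$, and so $W\cap C_f$ is negligible by Theorem \ref{t-gen}. But $\Xi\geq s$ on $C_f$, whence $W\cap C_f$ is the zero set of $\nabla_\sigma\Xi$ in the open set $[\Xi<t]$. It contains $(x,\sigma)$, contradicting (H6). The last assertion follows by symmetry. \hfill$\square$

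\bigskip

Without attainment, the two sides of (\ref{dm}) can be finite and different.

\begin{example}\label{ex-an}\rm
On $\R^2\times\R^3$ consider the real analytic function $\Xi:=-e^{\Phi+\Psi}$, where
\begin{align*}
\Phi&:=e^{-\sigma_1}\big(\tfrac12\sigma_2-x_1+2+e^{-\sigma_2}+e^{-2\sigma_2}+\cosh w\big),\qquad w:=\sigma_2+x_1\sigma_1-x_2,\\
\Psi&:=e^{-x_1}\Big(\sqrt{1+\sigma_3^2}-1\Big)-\sigma_3.
\end{align*}
Then $\Xi$ is a super-Lagrangian, $\inf f=-1$ and $\inf D=0$.

Indeed, $\Psi$ is clearly convex in each variable, and $\Phi$ is convex in $x$. Fix $x$ and a direction $(a,b)$ in the $(\sigma_1,\sigma_2)$-plane, and set $c:=b+x_1a$. The second derivative of $\Phi$ in this direction is $e^{-\sigma_1}(T_1+T_2)$, where
\begin{align*}
T_1&:=\tfrac12\sigma_2a^2+e^{-\sigma_2}(a+b)^2+e^{-2\sigma_2}(a+2b)^2,\\
T_2&:=2a^2-ac+\tfrac12e^{w}(c-a)^2+\tfrac12e^{-w}(c+a)^2.
\end{align*}
For $\sigma_2\geq0$ it is clear that $T_1\geq0$. For $\sigma_2<0$ this follows from $(a+b)^2+(a+2b)^2\geq a^2/5$ and $e^{-2\sigma_2}\geq e^{-\sigma_2}\geq\frac52|\sigma_2|$. Moreover,
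\[
T_2\geq2a^2-|ac|+(|c|-|a|)^2=3a^2-3|ac|+c^2\geq0.
\]
Hence $\Phi+\Psi$ is separately convex, and $\Xi$ is separately concave.

Fix $\sigma$ and let $x_1\to\infty$, choosing $x_2$ so that $w=0$. Then $\Phi\to-\infty$ and $\Psi\to-\sigma_3$, whence $D(\sigma)=0$.

Now fix $x$. If $x_1>0$, then $\Psi\to-\infty$ as $\sigma_3\to\infty$, and so $f(x)=0$. If $x_1\leq0$, then $\Phi>0$, and $\Phi\to0$ as $\sigma_1\to\infty$ with $\sigma_2=x_2-x_1\sigma_1$. Minimizing $\Psi$ in $\sigma_3$, we get
\[
f(x)=-\exp\big(\sqrt{\alpha^2-1}-\alpha\big),\qquad\alpha:=e^{-x_1}\geq1.
\]
Therefore $\inf f=-1$. Adding a variable $x_3$ on which $\Xi$ does not depend gives an example with $m=n=3$.
\end{example}

\section{Relations with previous results}

We begin with the problem studied in \cite{Z}. There one minimizes $\Pi:=q_0+V\circ q$, where $q_0$ and the components of $q:\R^n\to\R^m$ are quadratic, and $V$ is proper, convex and lower semicontinuous. One takes
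\[
\Xi(x,\sigma):=q_0(x)+\langle q(x),\sigma\rangle-V^*(\sigma),
\]
so that $\Pi=\sup_\sigma\Xi(\cdot,\sigma)$. Let $S^-$ be the set of those $\sigma\in\operatorname{dom}V^*$ for which $\Xi(\cdot,\sigma)$ has a negative definite Hessian. On $S^-$ the dual function is $\Pi^d(\sigma):=\max_x\Xi(x,\sigma)$, the maximum being attained at a unique point $x(\sigma)$.

The local double-max and double-min dualities are treated in \cite{GW} and \cite[Cor.~10]{Z} for twice differentiable $V$, under nondegeneracy assumptions. The open problem in \cite[Sect.~6]{Z} asks whether the following statement is true.

\begin{corollary}\label{c-open}
Let $V$ be of Legendre type, let $\overline\sigma\in S^-\cap\operatorname{int}(\operatorname{dom}V^*)$ be a critical point of $\Pi^d$, and set $\overline x:=x(\overline\sigma)$. Then $\overline x$ is a local maximizer of $\Pi$ if and only if $\overline\sigma$ is a local maximizer of $\Pi^d$. If $m=n$, the same holds for local minimizers.
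\end{corollary}

Proof. Take closed balls $X$ and $Y\subset S^-\cap\operatorname{int}(\operatorname{dom}V^*)$ centered at $\overline x$ and $\overline\sigma$. On $X\times Y$ the function $\Xi$ is continuous and strictly concave in each variable, and $\nabla\Xi(\overline x,\overline\sigma)=0$ by \cite[Prop.~3(iii)]{Z}. So Proposition \ref{p-loc} applies. Near the centers, the maximizers $\eta(x)$ and $\xi(\sigma)$ are interior points of $Y$ and $X$, and so by concavity they are maximizers on the whole spaces. Hence $f=\Pi$ near $\overline x$ and $D=\Pi^d$ near $\overline\sigma$. \hfill$\square$

\bigskip

This particular $\Xi$ is usually concave in $x$ only for some values of $\sigma$. The results which apply to it are then those stated on $X\times Y$, rather than those on the whole space.

\medskip

For $\Xi(x,\sigma)=\langle x,\sigma\rangle-g(x)-h^*(\sigma)$ with $g$, $h$ convex, (\ref{dm}) is the formula $\inf(h-g)=\inf(g^*-h^*)$ of Toland \cite{T} and Singer \cite{Si}. Their proofs use conjugation, and so depend on the bilinear coupling. Corollary \ref{c-kap} is a nonlinear counterpart of Kaplansky's theorem \cite{K}, by which a completely mixed matrix game is square and has the same value as the transposed game. We are not aware of an earlier proof of (\ref{dm}) for general couplings.

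The bi-duality theorems in \cite{G00} and \cite{GW} compare the two components of a critical point. At any $(\overline x,\overline\sigma)\in C_f\cap C_D$ one has $f(\overline x)=D(\overline\sigma)$, and $\sup f=\sup D$ always holds. So, under the hypotheses of Theorem \ref{t-coe}(i) or Theorem \ref{t-pol}(i), $\overline x$ is a global minimizer (maximizer) of $f$ if and only if $\overline\sigma$ is a global minimizer (maximizer) of $D$.

\medskip

The topological tools are classical. Applying the Vietoris--Begle theorem to the projection of a graph goes back to Eilenberg and Montgomery \cite{EM}, and Theorem \ref{t-coe} is close in spirit to the invariance of domain for acyclic maps of Granas and Jaworowski \cite{GJ}. The comparison of Betti numbers in Proposition \ref{p-bor} is adapted from Borel's work on injective endomorphisms \cite{B}. Corollary \ref{c-inj} is an analogue of the theorem of Bia\l ynicki-Birula and Rosenlicht \cite{BR} that injective polynomial maps $\R^n\to\R^n$ are surjective. The attainment of finite suprema by concave polynomials is also known \cite{BK}. The step which makes the algebraic argument available for (\ref{dm}) is Theorem \ref{t-gen}, because it compares $C_f$ and $C_D$ without any properness.

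\medskip

\textbf{Open problem.} Let $\Xi$ be a super-Lagrangian on $\R^n\times\R^m$, not necessarily analytic, such that all inner suprema in (\ref{dm}) are attained and both sides are finite. Must (\ref{dm}) hold?

\section{Conclusions}

-- For separately concave polynomials on $\R^n\times\R^m$, the double-min identity holds whenever neither side is $-\infty$. Apart from the case in which both sides are $-\infty$, it is equivalent to $p(C_f)=p(C_D)$.

-- For coercive super-Lagrangians on $\R^n\times\R^m$ the corresponding condition is $m=n$. Under it, the sets $[f<t]$ and $[D<t]$ have the same mod~2 homology for every $t$.

-- For real analytic super-Lagrangians the identity holds if neither side is $-\infty$ and the finite inner suprema are attained. Example \ref{ex-an} shows that attainment cannot be omitted.

-- The local result for strictly concave super-Lagrangians gives a positive answer to the open problem of \cite{Z}.

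\end{document}
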